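# Which Followers Can Be Learned? Minimax Regret in Dynamic Stackelberg Games with General Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *dynamic Stackelberg game*, a leader moves through a Markovian state space, commits to a mixed strategy in each state, and observes the best response of a follower whose utility is unknown. For utilities linear in $p$ features, Lauffer et al. obtained regret of order $T^{1-1/p}$, independent of the number of states. They asked what is possible for other utility classes, and whether exhaustive search of the version space can be avoided. We answer both questions for *every* normalized class of utility functions. Up to logarithmic factors, the minimax regret is determined by the largest number of utilities in robust convex position. It is sublinear exactly when the class is totally bounded, and it is $O(T^{1-c})$ for some $c>0$ exactly when the class has finite box dimension $D$. The optimal exponent always lies between $1-2/D$ and $1-1/(D+1)$, so no structure of the class removes the curse of dimensionality. We also characterize the classes that admit a polynomial rate when polynomial factors in the numbers of actions are allowed. Among convex classes, only the linearly parameterized ones do. The main tool is a dimension-free bound on the number of convex layers of a separated set in any normed space.

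## I. Introduction

A Stackelberg leader benefits from moving first only if it can predict the follower's response. When the follower's utility is unknown, that prediction must be learned from the responses themselves. Lauffer, Ghasemi, Hashemi, Savas and Topcu [1] posed this problem for *dynamic Stackelberg games* (DSGs), in which a Markovian state governs the leader's rewards and available actions. The follower's preferences are the same in every state, so what is learned in one state transfers to all others. Their regret bound accordingly does not depend on the number of states.

That bound requires a linearly parameterized utility, and natural followers need not have one. Take the park rangers and poachers of [1]. A poacher who can sell only a limited, unknown quantity of each species has a utility that is nonlinear in the unknown limits. A poacher with an unknown attitude to risk has no finite list of parameters at all. The rangers would like to know which of these descriptions suffices for learning, and at what cost.

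The analysis in [1] also amounts to an exhaustive search: each mistake removes one small ball from the version space. Its authors note that a halfspace can be learned from a number of queries logarithmic in the number of such balls. They list closing this gap, and treating general utility classes, as their first two open problems.

We study both problems with the class of possible utilities left arbitrary.

### A. Contributions

We work under the stability condition on which the bound of [1] rests, and prove three theorems.

1. For every utility class, we determine the minimax regret up to a factor $O(\log^4T)$. The governing quantity is the largest number of utilities that are each far from the convex hull of the others (Theorem 1).
2. No class admits bisection. If a class contains $T$ utilities at mutual distance $\epsilon$, some game forces regret of order $\epsilon^2T/\log T$. Sublinear regret is equivalent to total boundedness, and a polynomial rate is equivalent to finite box dimension (Theorem 2).
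3. A bound of the form proved in [1], namely $T^{1-c}$ times a polynomial in the remaining parameters, holds exactly for classes of polynomial growth. For convex classes, linear parameterization is *necessary* (Theorem 3).

For example, the rate $T^{1-1/p}$ is exactly optimal for a poacher with $p-1$ unknown sales limits. For a risk-averse follower with bounded marginal utility, the optimal rate is $T/\log^2T$.

### B. Related Work

Learning an optimal commitment in a single matrix game is studied in [2]–[4], and Peng et al. [3] prove an exponential lower bound. Feng et al. [5] obtain $T^{1-\Theta(1/d)}$ bounds for a pessimistic notion of regret in linear contextual principal-agent games. As in [3] and [5], our lower bounds hide a valuable response behind a small set of commitments. Those works fix one finite-dimensional model. Here the hidden responses must be found inside an arbitrary class.

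General function classes have been treated under other assumptions. Sessa et al. [6] require the response function itself to be regular, and Chen et al. [7] study quantal responses. Balcan et al. [8] characterize learnability when the follower has one of finitely many known types and the unknown is a map from contexts to types. The decision-estimation coefficient [9] bounds the regret of a general interactive problem through a min-max program. To our knowledge, no explicit characterization was known for utility classes under exact best responses.

Our complexity measure is the unordered form of the *convexified packing number* of Artstein, Milman, Szarek and Tomczak-Jaegermann [10, Sec. 6]. Its role resembles that of the star number in active learning [11]. In [10], ordered convexified packing is compared with ordinary packing in $K$-convex spaces. Utility classes carry the supremum norm, which has no such geometry. Our Lemma 4 applies to every norm, at a logarithmic cost in scale. Euclidean bounds on the number of convex layers appear in [12], [13]. Our proof draws on the use of martingales to measure convexity [14] and on the finite-class maximal inequality from online learning [15]. The random elimination step of our algorithm is in the spirit of [16], [17].

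### C. Organization

Section II defines the problem and Section III presents the algorithm. Section IV states and proves the theorems, with proofs of the lemmas in the appendix. Section V computes the optimal regret for several classes.

## II. Problem Definition

Let $Z$ be a set of *outcomes*, and let $\mathcal U$ be a nonempty class of functions $u:Z\to[0,1]$. A *lottery* $\mu$ is a finitely supported distribution on $Z$, and $u(\mu)$ is its expected utility. A DSG is a tuple $G=(\mathcal S,\mathcal A,\mathcal B,r,f,P)$ with the following elements.

- $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ is a finite layered state space, with $\mathcal S_1=\{s_1\}$.
- $\mathcal A$ contains $n$ leader actions. A nonempty subset $\mathcal A(s)$ is available in state $s$.
- $\mathcal B$ contains $m$ follower actions.
- $r(s,a,b)\in[0,1]$ is the leader's reward.
- $f(a,b)$ is the lottery that the follower receives.
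- $P(s,a,b,\cdot)$ is a distribution on the next layer.

Write $u(\mathbf x,b)=\sum_a x_a\,u(f(a,b))$. The game lasts $T\ge2$ episodes, each starting at $s_1$. In state $s$, the leader commits to $\mathbf x\in\Delta(\mathcal A(s))$ and observes a response $b\in\arg\max_{b'}u^\star(\mathbf x,b')$. Then $a\sim\mathbf x$ is drawn, the reward is paid, and the state moves according to $P$. The leader knows $G$, $\mathcal U$ and $T$, but not $u^\star\in\mathcal U$.

A pair $(\mathbf x,b)$ has *margin* $\epsilon\ge0$ under $u$ if $u(\mathbf x,b)\ge u(\mathbf x,b')+\epsilon$ for all $b'\ne b$. Following [1], define the $\epsilon$-*conservative value*

$$V_u^\epsilon(s)=\max_{(\mathbf x,b)}\ \mathbb E_{a\sim\mathbf x}\Big[r(s,a,b)+\sum_{s'}P(s,a,b,s')V_u^\epsilon(s')\Big].\tag{1}$$

The maximum is over pairs with $\mathbf x\in\Delta(\mathcal A(s))$ and margin $\epsilon$. It is $0$ if there are none, and values after layer $H$ are $0$. Thus $V_u^0(s_1)$ is the value of the best policy in hindsight when ties favor the leader.

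**Definition 1 (Regret).** The regret $R_T$ is $T\,V^0_{u^\star}(s_1)$ minus the leader's expected total reward.

**Problem 1.** Given $\mathcal U$, determine the smallest regret that can be guaranteed in all DSGs.

### A. Assumptions

**Assumption 1 (Normalization).** There are outcomes $z_0,z_1$ with $u(z_0)=0$ and $u(z_1)=1$ for all $u\in\mathcal U$.

This is the usual normalization by a worst and a best outcome. Only our lower bounds use it.

**Assumption 2 (Ties).** The follower breaks ties by a fixed, possibly unknown, function of $(s,\mathbf x)$.

Our lower bounds hold even when ties favor the leader.

**Assumption 3 (Stability).** For a known $\kappa\ge1$, the pair $(G,u^\star)$ is $\kappa$-*stable*:

$$V^0_{u^\star}(s_1)-V^\epsilon_{u^\star}(s_1)\le\kappa H\epsilon\qquad\text{for all }\epsilon>0.$$

This is the conclusion of Lemma 5 of [1], which is how the conditioning of the game enters the bound there. Remark 2 shows that some such condition is needed.

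For given $\mathcal U$, $H$ and $\kappa$, the *minimax regret* is

$$R_T^*=\sup_G\ \inf_{\text{learner}}\ \sup_{u^\star}\ R_T .$$

Here $G$ ranges over games with $H$ layers and any finite numbers of states and actions. The inner supremum is over $\kappa$-stable $u^\star\in\mathcal U$ and over tie-breaking rules. Learners may randomize.

### B. Two Measures of the Size of a Class

Let $\|u-v\|=\sup_z|u(z)-v(z)|$. A set is $\epsilon$-*separated* if its pairwise distances exceed $\epsilon$. A finite set is in $\epsilon$-*convex position* if each of its points is at distance greater than $\epsilon$ from the convex hull of the others. A single point has both properties.

**Definition 2.** $N(\epsilon)$ is the supremum of the sizes of $\epsilon$-separated subsets of $\mathcal U$. $K(\epsilon)$ is the supremum of the sizes of subsets of $\mathcal U$ in $\epsilon$-convex position.

Both functions are nonincreasing, and $1\le K\le N$. The class is *totally bounded* if $N(\epsilon)<\infty$ for all $\epsilon>0$. Its (upper) *box dimension* is

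$$D=\limsup_{\epsilon\to0}\frac{\ln N(\epsilon)}{\ln(1/\epsilon)}\in[0,\infty].$$

## III. The Algorithm

Fix $\eta>0$ with $N(\eta)<\infty$, and let $\mathcal C\subseteq\mathcal U$ be a maximal $\eta$-separated set of *candidates*. Some $v^\circ\in\mathcal C$ satisfies $\|v^\circ-u^\star\|\le\eta$.

Each candidate $v$ has a *plan*, obtained by solving (1) for $v$ with margin $6\eta$. In each state, the plan plays the maximizing $\mathbf x$ and predicts the maximizing $b$. Where no feasible pair exists, it plays a fixed action and predicts nothing. Its *promised value* is $w(v)=V_v^{6\eta}(s_1)$.

A *mistake* occurs when a plan plays $\mathbf x$, predicts $b$, and observes $b'\ne b$. The leader maintains a version space $\Theta\subseteq\mathcal C$. After a mistake it applies the *cut*

$$\Theta\leftarrow\{v\in\Theta:\ v(\mathbf x,b)-v(\mathbf x,b')\le2\eta\}.\tag{2}$$

The *optimistic rule*, a discrete version of the scheme in [1], uses in each episode the plan of the candidate in $\Theta$ with the largest promise. Its mistakes may delete only one candidate each. Algorithm 1 instead tests a *random* candidate among those that promise enough, and finds the appropriate level of promise by interval search.

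**Algorithm 1** (stopped after $T$ episodes).

1. Set $\Theta=\mathcal C$, $\underline w=0$ and $\overline w=H$. Choose any candidate as the *incumbent*.
2. While $g:=\overline w-\underline w>H/T$, run a *phase*. Set $\tau=(\underline w+\overline w)/2$ and $\ell=\lceil 8H\ln T/g\rceil$, and repeat the following.
   - Let $W=\{v\in\Theta:w(v)\ge\tau\}$. If $W$ is empty, set $\overline w=\tau$ and end the phase.
   - Draw $v$ uniformly from $W$. *Test* it by following its plan until an episode contains a mistake or $\ell$ episodes are complete.
   - If a mistake occurred, apply (2) for the first one. Otherwise the test *passes*: make $v$ the incumbent, set $\underline w=\tau-g/4$, and end the phase.
3. Follow the incumbent's plan in all remaining episodes.

**Remark 1.** Given $\mathcal C$, all plans are computed by solving $|\mathcal C||\mathcal S|m$ linear programs. For the scale chosen in the proof of Theorem 1, $|\mathcal C|\le T^{O(\ln(\kappa T))}$ for every class.

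## IV. Regret Analysis

Define

$$\Gamma_T=\sup_{0<\epsilon\le1/\kappa}\min\{\kappa\epsilon T,\ K(\epsilon)\}\in[1,T].$$

**Theorem 1.** There is an absolute constant $C$ such that, for all $\mathcal U$, $H$, $\kappa$ and $T$,

$$\frac H{12}(\Gamma_T-1)\ \le\ R_T^*\ \le\ C\,H\,\Gamma_T\ln^4(\kappa T).$$

The next theorem expresses this regret through the ordinary metric size of the class.

**Theorem 2.** Fix $\mathcal U$, $H$ and $\kappa$.

(a) For every $\epsilon>0$, $R_T^*\le H(8\kappa\epsilon T+N(\epsilon))$. If $N(\epsilon)\ge T$, then

$$R_T^*\ge\frac H{12}\Big(\frac{\epsilon^2T}{20\ln T}-1\Big).$$

(b) If $\mathcal U$ is totally bounded, then $R_T^*=o(T)$. Otherwise $R_T^*=\Omega(T)$.

(c) The exponent $\rho=\limsup_{T\to\infty}\ln(1+R_T^*)/\ln T$ satisfies

$$1-\frac2D\ \le\ \rho\ \le\ 1-\frac1{D+1}.$$

In particular, $\rho<1$ if and only if $D<\infty$.

The bound in [1] may grow polynomially with $n$ and $m$, whereas $R_T^*$ is uniform in them. To treat such bounds, say that $\mathcal U$ has *polynomial growth* if there is a constant $C_0$ with the following property. For all $k\ge1$, all lotteries $\mu_1,\dots,\mu_k$ and all $\epsilon\in(0,1]$, every subset of

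$$\{(u(\mu_1),\dots,u(\mu_k)):u\in\mathcal U\}\subseteq[0,1]^k\tag{3}$$

that is $\epsilon$-separated in the supremum norm has at most $(2k/\epsilon)^{C_0}$ points.

**Theorem 3.** The following are equivalent.

(a) There are $C,c>0$ such that, for all $G$, $\kappa$ and $T$, some learner has $R_T\le C(\kappa Hnm)^CT^{1-c}$ against every $\kappa$-stable $u^\star\in\mathcal U$.

(b) $\mathcal U$ has polynomial growth.

If $\mathcal U$ is convex, these conditions hold if and only if $\mathcal U$ spans a finite-dimensional space.

**Remark 2.** Suppose $K$ is unbounded, as it already is for three linear features. Then $\Gamma_T=T$ once $\kappa$ is large enough. By Theorem 1, no sublinear bound holds uniformly without a condition such as Assumption 3.

### A. Proof Outline

A mistake separates the tested candidate from the convex hull of those that survive its cut. Candidates whose cuts spare one another are therefore in convex position. By Turán's theorem, a random test deletes a fraction of order $1/K$ of the eligible candidates (Lemmas 1–3).

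Conversely, utilities in convex position can be turned into offers, each accepted by exactly one of them. The leader must then try the offers one at a time (Lemmas 6 and 7).

The central step is to show that a large class always contains a large subset in convex position (Lemma 4). We repeatedly peel off the points that are far from the hull of the others. If many layers were needed, there would be a long walk through the class that makes large jumps and is nearly a martingale. Pairing it with a martingale in the dual space shows that a finite set cannot support such a walk. This gives the lower bounds in Theorem 2(a) and (c). It also controls the factor $\ln N$ in the upper bound (Lemma 5).

### B. Proof of Theorem 1

For a candidate $v$, let $J(v)$ be the expected reward of one episode of its plan. Let $\lambda(v)$ be the probability that this episode contains a mistake.

**Lemma 1.**

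(a) $J(v)\ge w(v)-H\lambda(v)$.

(b) No cut deletes $v^\circ$, and $w(v^\circ)\ge V_{u^\star}^{8\eta}(s_1)$.

(c) A cut produced by $v$ deletes $v$. Moreover, $v$ is at distance at least $2\eta$ from the convex hull of the candidates that this cut spares.

**Lemma 2.** Conditionally on the past, the expected number of tests in a phase is at most $3K(\eta)\ln(eN(\eta))$.

**Lemma 3.** In every game and for every $u^\star\in\mathcal U$, the expected total reward falls short of $TV^{8\eta}_{u^\star}(s_1)$ by at most

(a) $HN(\eta)$ under the optimistic rule;

(b) $110\,HK(\eta)\ln(eN(\eta))\ln^2T$ under Algorithm 1.

The next lemma is the geometric core of the paper.

**Lemma 4 (Peeling).** Let $F$ be a finite set of at least two points in a real normed space, with pairwise distances in $[\epsilon,L]$, where $\epsilon>0$. For every integer $M\ge18(L/\epsilon)^2\ln|F|$, the set $F$ can be partitioned into at most $M$ sets, each in $(L/M)$-convex position.

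**Lemma 5.** Suppose $\epsilon\le1$ and $K(\epsilon)\le T$. Then $\eta=\lceil4032\ln T\rceil\,\epsilon$ satisfies

$$\ln N(\eta)\le14\,\lceil\log_2(1/\epsilon)\rceil\ln T.$$

Both of our lower-bound constructions use the following search argument.

**Lemma 6.** Consider a game in which the leader has a choice only at $s_1$. Take $k\ge2$ followers and pairwise disjoint sets $X_1,\dots,X_k\subseteq\Delta(\mathcal A(s_1))$. Suppose that, in every episode opened with $\mathbf x\notin X_j$:

- follower $j$ responds according to a default rule that does not depend on $j$;
- the expected regret against $j$ is at least $\alpha$, and at least $\beta$ if $\mathbf x\in\bigcup_iX_i$.

Then every learner has $R_T\ge\frac12\min\{\alpha T,\beta(k-1)\}$ against some follower.

**Lemma 7.** For $0<\epsilon\le1/\kappa$, we have $R_T^*\ge\frac H{12}\min\{\kappa\epsilon T,\ K(\epsilon)-1\}$.

*Proof of Theorem 1.* The lower bound follows from Lemma 7 by taking the supremum over $\epsilon$.

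If $\Gamma_T\ge T/2$, the upper bound follows from $R_T\le HT$. Otherwise put $\epsilon=2\Gamma_T/(\kappa T)$, so that $2/(\kappa T)\le\epsilon\le1/\kappa$. The definition of $\Gamma_T$ gives $\min\{2\Gamma_T,K(\epsilon)\}\le\Gamma_T$. Hence $K(\epsilon)\le\Gamma_T\le T$.

Run Algorithm 1 with the scale $\eta$ of Lemma 5. Then $K(\eta)\le\Gamma_T$ and $\ln N(\eta)\le14\log_2(\kappa T)\ln T$. By stability and Lemma 3(b),

$$R_T\le8\kappa H\eta T+110\,H\Gamma_T\ln(eN(\eta))\ln^2T.$$

The first term is $O(H\Gamma_T\ln T)$ and the second is $O(H\Gamma_T\ln^4(\kappa T))$. ∎

### C. Proof of Theorem 2

For an infinite separated set, the logarithmic loss in Lemma 4 can be avoided.

**Lemma 8.** If $N(\epsilon)=\infty$, then $K(\epsilon/16)=\infty$.

*Proof of Theorem 2.* A $1$-stable pair is $\kappa$-stable, so we may apply Lemma 7 with $\kappa=1$.

(a) The upper bound follows from stability and Lemma 3(a). For the lower bound, apply Lemma 4 to $T$ separated utilities, with $L=1$ and

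$$M=\lceil18\epsilon^{-2}\ln T\rceil\le20\epsilon^{-2}\ln T.$$

One part has at least $T/M$ points, so $K(1/M)\ge T/M$. Lemma 7 at scale $1/M$ gives $R_T^*\ge\frac H{12}(T/M-1)$.

(b) If $\mathcal U$ is totally bounded, (a) gives $\limsup_T R_T^*/T\le8\kappa H\epsilon$ for every $\epsilon>0$. If $N(\epsilon)=\infty$, Lemmas 7 and 8 give $R_T^*\ge H\epsilon T/192$.

(c) For $D'>D$, taking $\epsilon=T^{-1/(D'+1)}$ in (a) gives $R_T^*=O(T^{1-1/(D'+1)})$. When $D=\infty$ the upper bound is trivial, and when $D\le2$ the lower bound is trivial.

For $2<D'<D$, there are arbitrarily small $\epsilon$ with $N(\epsilon)\ge\epsilon^{-D'}$. For $T=\lceil\epsilon^{-D'}\rceil$ we have $N(\epsilon)\ge T$ and $\epsilon\ge T^{-1/D'}$. Along these horizons, (a) gives $R_T^*=\Omega(T^{1-2/D'}/\ln T)$. Let $D'\to D$ in both bounds. ∎

### D. Proof of Theorem 3

The game behind Lemma 7 has one leader action per utility. We now need a game in which few actions generate many offers through mixing.

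**Lemma 9.** Let $F$ be a nonempty finite $\epsilon$-separated subset of (3), with $\epsilon\le1$, and let $q=\lceil20k/\epsilon^2\rceil$. There is a single-state game with $n=k(q+1)$ and $m=k+1$ in which every learner has

$$R_T\ge\frac1{20kq}\min\Big\{T,\ \frac{|F|}q-1\Big\}$$

against some $1$-stable $u^\star\in\mathcal U$.

*Proof of Theorem 3.* Assume (b). Regard the $nm$ lotteries $f(a,b)$ as the outcomes. Stability and Lemma 3(a) give

$$R_T\le8\kappa H\eta T+H(2nm/\eta)^{C_0}.$$

Taking $\eta=T^{-1/(C_0+1)}$ proves (a).

Assume (a), take $F$ as in Lemma 9, and put $T=\lfloor|F|/q\rfloor-1$. If $T<2$, then $|F|\le3q$. Otherwise $T/(20kq)\le C(nm)^CT^{1-c}$, so

$$|F|\le q(T+2)\le q\Big(\big(20Ckq(nm)^C\big)^{1/c}+2\Big).$$

In both cases $|F|$ is bounded by a fixed power of $2k/\epsilon$, which proves (b).

If $\mathcal U$ spans a space of dimension $p$, then (3) lies in the unit ball of a normed space of dimension at most $p$. Comparing volumes bounds its separated subsets by $(1+2/\epsilon)^p$, so (b) holds.

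Finally, let $\mathcal U$ be convex with infinite-dimensional span. For every $k$ it contains $k+1$ affinely independent functions, and these remain affinely independent when restricted to some $k$ outcomes. For those outcomes, (3) contains a $k$-dimensional simplex. It therefore has $\epsilon$-separated subsets of size $\Omega(\epsilon^{-k})$ as $\epsilon\to0$. Since $k$ is arbitrary, (b) fails. ∎

## V. Examples

In this section $\kappa$ is fixed, and constants may depend on $\kappa$ and on the class. If $K(\epsilon)=\Theta(\epsilon^{-\beta})$, then $\Gamma_T=\Theta(T^{\beta/(\beta+1)})$.

| Follower | $R_T^*/H$ |
|---|---|
| Linear in $p\ge2$ features | $T^{1-2/p}$, up to logarithms |
| $p-1$ unknown sales limits | $\Theta(T^{1-1/p})$ |
| Risk averse, slope at most $2$ | $\Theta(T/\ln^2T)$ |
| Lipschitz in $d$ features | $\Theta(T/(\ln T)^{1/d})$ |
| Power utility $y^\alpha$, $0<\alpha\le1$ | $\Theta(T)$ |

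### A. Poaching Example

*Sales limits.* Besides $z_0$ and $z_1$, let the outcomes be pairs $(i,y)$, meaning a quantity $y\in[0,1]$ of species $i\in\{1,\dots,D\}$. For $\theta\in[0,1]^D$, let $u_\theta(i,y)=\min\{y,\theta_i\}$. Then $\|u_\theta-u_{\theta'}\|=\|\theta-\theta'\|_\infty$.

The functional $\psi_\theta(u)=\sum_i[u(i,\theta_i)-\frac12u(i,1)]$ has norm at most $3D/2$, and

$$\psi_\theta(u_\theta)-\psi_\theta(u_{\theta'})=\tfrac12\|\theta-\theta'\|_1.$$

Hence $K(\epsilon)\ge N(3D\epsilon)$, and both $K$ and $N$ are $\Theta(\epsilon^{-D})$. Lemma 7 and Theorem 2(a) give $R_T^*=\Theta(HT^{1-1/(D+1)})$. The right inequality of Theorem 2(c) is therefore attained.

*Linear utilities.* Consider $\langle f(a,b),\theta\rangle$ with $f(a,b),\theta\in\mathbb R^p$, as in [1]. Fix the position and sign of the largest coordinate of $\theta$, and scale so that $\theta_p=\|\theta\|_\infty=1$. The payoffs are then affine in the numbers $\xi_i=(1+\theta_i)/2\in[0,1]$ for $i<p$.

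Multiply all payoffs by a small positive constant and add $(1+\sum_i\xi_i)/(p+1)$. Best responses are unchanged, and each payoff becomes the value of a lottery over outcomes with utilities $0,1,\xi_1,\dots,\xi_{p-1}$. So the class is the cube $[0,1]^D$ with $D=p-1$.

Here $K(\epsilon)=\Theta(\epsilon^{-(D-1)/2})$. For the lower bound, take points on the inscribed sphere with mutual distances at least a large multiple of $\sqrt\epsilon$.

The upper bound uses a device of Dudley [18]. Points $v_i$ in $\epsilon$-convex position have Euclidean unit normals $\nu_i$ with $\langle\nu_i,v_i-v_j\rangle>\epsilon$ for $j\ne i$. The points $v_i+\nu_i$ lie on the boundary of the unit neighborhood of $\operatorname{conv}\{v_j\}$. Their squared distances are at least $4\langle v_i-v_j,\nu_i-\nu_j\rangle>8\epsilon$. That boundary is a $1$-Lipschitz image of an enclosing sphere, which gives the count.

The exponent is thus $1-2/(D+1)$, close to the universal lower bound $1-2/D$.

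### B. Unknown Risk Attitudes and Lipschitz Utilities

Suppose there are outcomes $y_1,\dots,y_k$ and numbers $c_i$ such that, for each $\sigma\in\{\pm1\}^k$, some $u_\sigma\in\mathcal U$ has $u_\sigma(y_i)=c_i+\sigma_i\epsilon$ for all $i$. The Gilbert–Varshamov bound provides at least $e^{k/8}$ sign vectors at mutual Hamming distance greater than $k/4$. The functionals $\frac1k\sum_i\sigma_iu(y_i)$ then show that $K(\epsilon/2)\ge e^{k/8}$.

For the $1$-Lipschitz functions $[0,1]^d\to[0,1]$, with $z_0,z_1$ adjoined, a grid gives $k=\Omega(\epsilon^{-d})$. This class has $\ln N(\epsilon)=O(\epsilon^{-d})$ [19].

Next take the concave nondecreasing functions on $[0,1]$ with $u(0)=0$, $u(1)=1$ and slope at most $2$. Start from $2y-y^2$, and replace it by its chord on any subset of $k$ equal intervals. Evaluating at the midpoints gives $\epsilon=1/(8k^2)$. This class has $\ln N(\epsilon)=O(\epsilon^{-1/2})$ [20].

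In both cases, apply Lemma 7 at a scale where $K\ge T$, and Theorem 2(a) at a scale where $N\le\sqrt T$. The two scales can be taken of the same order, which gives the rates in the table. Both classes are convex, so Theorem 3 rules out every bound of the form $\mathrm{poly}(n,m)\,T^{1-c}$ for them.

Finally, $y^\alpha$ and $y^{\alpha'}$ differ by at least $1/4$ at $y=2^{-1/\alpha}$ whenever $\alpha'\ge2\alpha$. This one-parameter class is not totally bounded, so $R_T^*=\Theta(HT)$. However, the value of every lottery is monotone in $\alpha$, so $\epsilon$-separated subsets of (3) have at most $1+k/\epsilon$ points. The class thus has polynomial growth, and Theorems 2 and 3 describe different notions of learnability.

## VI. Conclusions

We determined the state-independent minimax regret of dynamic Stackelberg games, up to logarithmic factors, for every normalized class of follower utilities. The cost of learning is governed by the number of distinguishable utilities rather than by its logarithm. The deterioration with dimension seen in [1] therefore occurs for every utility model. Avoiding it requires further assumptions on the game itself.

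### A. Future Work

*a) The smallest exponent:* Our lower bound in dimension $D$ is $1-2/D$, while linear classes have exponent $1-2/(D+1)$. We do not know whether any class is easier than the linear class of the same dimension.

*b) Structured games:* Our lower bounds choose the lotteries adversarially. Restricted families, such as security games, may be much easier for the same utility class.

*c) Computation:* Algorithm 1 enumerates a net. It would be useful to know when candidates with a high promised value can be sampled without enumeration.

## Appendix

### Proof of Lemma 1

(a) Consider a fictitious follower who obeys every prediction and otherwise acts like the real one. Rewards are nonnegative, so backward induction shows that the plan earns at least $w(v)$ against this follower. Couple the real and fictitious episodes until the first mistake. Their total rewards differ with probability at most $\lambda(v)$, and by at most $H$.

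(b) The linear functional $\psi(u)=u(\mathbf x,b)-u(\mathbf x,b')$ satisfies $|\psi(u)-\psi(u')|\le2\|u-u'\|$. If $b'$ is the observed response, then $\psi(u^\star)\le0$. Hence $\psi(v^\circ)\le2\eta$ and $v^\circ$ survives. The same estimate shows that margin $8\eta$ under $u^\star$ implies margin $6\eta$ under $v^\circ$. Backward induction in (1) gives the inequality between the values.

(c) We have $\psi(v)\ge6\eta$, while $\psi\le2\eta$ on the convex hull of the spared candidates. The distance is therefore at least $2\eta$. ∎

### Proof of Lemma 2

Write $K=K(\eta)$ and $N=N(\eta)$. We ignore the horizon, which can only increase the number of tests.

Condition on the history before a test, and let $k=|W|$. For every $v\in W$, draw in advance the result that testing $v$ would produce. Form a directed graph on $W$, with an arc $v\to v'$ if the test of $v$ passes or its cut deletes $v'$. Every vertex has a loop.

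Let $I$ be a set of at least two vertices with no arc between distinct members. No test in $I$ passes, and each member's cut spares all the others. By Lemma 1(c), $I$ is in $\eta$-convex position. So the underlying simple graph has independence number at most $K$.

If this graph has $E$ edges, Turán's theorem gives an independent set of size at least $k^2/(k+2E)$. The number of arcs, including loops, is therefore at least $k+E\ge k^2/(2K)$. A uniformly chosen vertex has expected out-degree at least $k/(2K)$.

Declare $W$ empty after a passing test. Each test then multiplies the expected size of $W$ by at most $1-1/(2K)$. The probability of more than $j$ tests is at most $\min\{1,N(1-1/(2K))^j\}$. Summing over $j\ge0$ gives at most

$$\lceil2K\ln N\rceil+2K\le3K\ln(eN).\qquad∎$$

### Proof of Lemma 3

Let $v_t$ be the candidate used in episode $t$. By Lemma 1(b), it suffices to bound $\mathbb E\sum_t[w(v^\circ)-J(v_t)]$. Given the past and $v_t$, episode $t$ contains a mistake with probability $\lambda(v_t)$.

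(a) Under the optimistic rule, $w(v_t)\ge w(v^\circ)$. By Lemma 1(a), the sum is at most $H$ times the expected number of episodes with a mistake. Each such episode deletes a candidate, so there are at most $N(\eta)$ of them.

(b) Since $v^\circ$ is never deleted, $\overline w\ge w(v^\circ)$ throughout. Each phase multiplies $g$ by at most $3/4$, so there are at most $\lceil\log_{4/3}T\rceil\le5\ln T$ phases.

In a test episode, $w(v^\circ)-J(v_t)\le g/2+H\lambda(v_t)$. A test has at most $\ell$ episodes, and at most one of them contains a mistake. The test episodes thus contribute at most the expected number of tests times

$$4H\ln T+\tfrac32H\le7H\ln T.$$

By Lemma 2, this totals at most $105\,HK(\eta)\ln(eN(\eta))\ln^2T$.

A candidate with $\lambda(v)>g/(4H)$ passes with probability at most $e^{-\ell g/(4H)}\le T^{-2}$. There are at most $T$ tests, so with probability at least $1-1/T$ no such candidate passes. On that event, Lemma 1(a) shows that the incumbent always has $J\ge\underline w$. Each episode of Step 3 then contributes at most $H/T$.

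Including the complementary event, Step 3 contributes at most $2H\le5H\ln^2T$ in expectation. Adding the two parts proves the claim. ∎

### Proof of Lemma 4

Rescale so that $L=1$, and put $\delta=1/M$. Let $F_0=F$ and

$$F_{j+1}=\{v\in F_j:\ \operatorname{dist}(v,\operatorname{conv}(F_j\setminus\{v\}))\le\delta\},$$

where the distance to the empty set is infinite. Each nonempty layer $F_j\setminus F_{j+1}$ is in $\delta$-convex position. It suffices to prove that $F_M$ is empty. Suppose it is not.

*The walk.* For $v\in F_1$, let $j$ be the largest index in $\{1,\dots,M\}$ with $v\in F_j$. Choose a distribution $Q_v$ on $F_{j-1}\setminus\{v\}$ whose mean is $v+e_v$, with $\|e_v\|\le\delta$. There is only one error vector $e_v$ for each point $v$.

Fix $Y_0\in F_M$ and draw $Y_t\sim Q_{Y_{t-1}}$. By induction $Y_t\in F_{M-t}$, so the walk is defined for $t\le M$. Let $\mathbb E_t$ denote expectation given $Y_0,\dots,Y_t$. The increments $\xi_t=Y_t-Y_{t-1}$ satisfy

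$$\|\xi_t\|\ge\epsilon,\qquad\mathbb E_{t-1}\xi_t=e_{Y_{t-1}}.$$

*The dual martingale.* For each ordered pair of distinct points $v,v'\in F$, fix a linear functional of norm one that takes the value $\|v'-v\|$ at $v'-v$. Let $\phi_t$ be the functional of the pair $(Y_{t-1},Y_t)$. Set

$$d_t=\phi_t-\mathbb E_{t-1}\phi_t,\qquad S_t=d_1+\dots+d_t,\qquad S_0=0.$$

For a fixed vector $y$ we have $\phi_t(y)\in[-\|y\|,\|y\|]$. Applying Hoeffding's lemma conditionally gives $\mathbb E\,e^{sS_t(y)}\le e^{s^2t\|y\|^2/2}$ for all $s>0$.

Let $\mathcal Y$ be a fixed set of at most $|F|$ vectors, each of norm at most $a$. Jensen's inequality gives $\mathbb E\max_{y\in\mathcal Y}S_t(y)\le(\ln|F|)/s+sta^2/2$. Optimizing over $s$ yields

$$\mathbb E\max_{y\in\mathcal Y}S_t(y)\le aB\quad\text{for all }t\le M,\qquad B:=\sqrt{2M\ln|F|}.\tag{4}$$

*The pairing.* Expand $S_M(Y_M-Y_0)=\sum_{t=1}^M\sum_{i=1}^Md_i(\xi_t)$, and fix $t$.

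- For $i>t$, the vector $\xi_t$ is determined by time $i-1$. Hence $\mathbb E\,d_i(\xi_t)=0$.
- For $i=t$, we have $\mathbb E_{t-1}d_t(\xi_t)=\mathbb E_{t-1}\|\xi_t\|-(\mathbb E_{t-1}\phi_t)(e_{Y_{t-1}})\ge\epsilon-\delta$.
- The terms with $i<t$ have total expectation $\mathbb E\,S_{t-1}(e_{Y_{t-1}})$. By (4) with $\mathcal Y=\{-e_v:v\in F_1\}$, this is at least $-\delta B$.

Summing over $t$ and using $M\delta=1$, we obtain

$$\mathbb E\,S_M(Y_M-Y_0)\ge M\epsilon-1-B.$$

On the other hand, (4) with $\mathcal Y=F-Y_0$ bounds the left side by $B$. Since $B>1$, it follows that $M\epsilon<3B$. Squaring gives $M<18\epsilon^{-2}\ln|F|$, a contradiction. ∎

### Proof of Lemma 5

Let $M=\lceil4032\ln T\rceil$, and note that $M<T^{13}$ for $T\ge2$. Consider a subset of $\mathcal U$ of diameter at most $L$, where $L\ge\eta=M\epsilon$.

Suppose it contains $T^{14}$ points that are $(L/4)$-separated. Since $18\cdot16\cdot14=4032$, Lemma 4 applies. It gives at least $T^{14}/M>T$ points in $(L/M)$-convex position. As $L/M\ge\epsilon$, this contradicts $K(\epsilon)\le T$.

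A maximal $(L/4)$-separated subset therefore has fewer than $T^{14}$ points. The balls of radius $L/4$ around these points split the set into at most $T^{14}$ parts of diameter at most $L/2$.

Start with $\mathcal U$ and $L=1$, and repeat while $L>\eta$. After at most $\lceil\log_2(1/\epsilon)\rceil$ rounds, every part has diameter at most $\eta$. Each part contains at most one point of an $\eta$-separated set, and the bound follows. ∎

### Proof of Lemma 6

Let $\operatorname{reg}_j(\mathbf x)\ge0$ be the expected regret against follower $j$ of an episode opened with $\mathbf x$. The regret against $j$ equals $\mathbb E\sum_t\operatorname{reg}_j(\mathbf x_t)$.

Fix all random seeds, and run the learner against the default rule. Let $t_j$ be the first episode opened in $X_j$, with $t_j=\infty$ if there is none. The finite $t_j$ are distinct. Before episode $t_j$, this run coincides with the run against follower $j$.

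Order the followers by increasing $t_j$, and let $j$ have rank $i$. If $t_j=\infty$, the sum for $j$ is at least $\alpha T$. Otherwise, $i-1$ earlier episodes were opened in other followers' sets, and the sum is at least $\beta(i-1)$. The average over followers is at least

$$\frac1k\sum_{i=1}^k\frac{i-1}{k-1}\min\{\alpha T,\beta(k-1)\}=\frac12\min\{\alpha T,\beta(k-1)\}.$$

Taking expectations over the seeds completes the proof. ∎

### Proof of Lemma 7

The claim is trivial if $K(\epsilon)=1$. Otherwise let $u_1,\dots,u_k$ be in $\epsilon$-convex position, with $k\ge2$.

*The offers.* Fix $i$. Every convex combination of the other utilities differs from $u_i$ by more than $\epsilon$ at some outcome. By compactness of the simplex of weights, finitely many outcomes suffice for all combinations. The separation theorem on these coordinates gives a functional $\psi_i(u)=\sum_zc_zu(z)$ with $\sum_z|c_z|\le1$ and

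$$\psi_i(u_i)-\psi_i(u_j)>\epsilon\qquad(j\ne i).$$

The number $t_i=\psi_i(u_i)-\epsilon/3$ lies between two values of $\psi_i$, so $|t_i|\le1$. The coefficients of $h_i(u)=\frac12[\psi_i(u)-t_iu(z_1)]$ thus have total absolute value at most one. Separate the positive and negative coefficients, and complete each part with mass on $z_0$. This writes $h_i(u)=u(\mu_i)-u(\nu_i)$ for two lotteries. By construction,

$$h_i(u_i)=\epsilon/6,\qquad h_i(u_j)<-\epsilon/3\quad(j\ne i).$$

*The game.* Put $\gamma=\kappa\epsilon/6\le1/6$. The leader has actions $a_0,\dots,a_k$, and the follower has actions $b_0,b_1$. The table lists the lottery and the reward at $s_1$.

| | $b_0$ | $b_1$ |
|---|---|---|
| $a_0$ | $z_1$, reward $\frac12$ | $z_0$, reward $\frac12$ |
| $a_i$, $i\ge1$ | $\nu_i$, reward $0$ | $\mu_i$, reward $\frac12+\gamma$ |

In later layers, the state records the first reward and pays it again. Only $a_0$ is available there, so $b_0$ has margin $1$.

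*Stability.* Against $u_j$, action $a_j$ earns the largest possible value $H(\frac12+\gamma)$ with margin $\epsilon/6$. Action $a_0$ earns $H/2$ with margin $1$. Hence $V_{u_j}^0(s_1)-V_{u_j}^{\epsilon'}(s_1)$ is zero for $\epsilon'\le\epsilon/6$, at most $H\gamma$ for $\epsilon/6<\epsilon'\le1$, and at most $H$ for $\epsilon'>1$. In each case it is at most $\kappa H\epsilon'$.

*Regret.* The sets $X_j=\{\mathbf x:x_j\ge2/3\}$ are disjoint. For $\mathbf x\notin X_j$,

$$u_j(\mathbf x,b_1)-u_j(\mathbf x,b_0)\le x_j\epsilon/6-(1-x_j)\epsilon/3<0.$$

Follower $j$ then plays $b_0$ throughout, and the episode earns $Hx_0/2$ in expectation. Its regret is at least $H\gamma$. If $\mathbf x$ lies in another $X_i$, then $x_0\le1/3$ and the regret is at least $H/3$. Lemma 6 gives

$$R_T^*\ge\frac H2\min\Big\{\frac{\kappa\epsilon T}6,\frac{k-1}3\Big\}\ge\frac H{12}\min\{\kappa\epsilon T,k-1\}.$$

Take the supremum over $k$. ∎

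### Proof of Lemma 8

Put $\epsilon'=\epsilon/2$ and $\zeta=\epsilon'/20$. Finitely many balls of radius $\epsilon'$ cannot cover $\mathcal U$, since each contains at most one point of an $\epsilon$-separated set. So there is an infinite $\epsilon'$-separated sequence $u_1,u_2,\dots$. For $i<j$, choose $z_{ij}$ with $|u_i(z_{ij})-u_j(z_{ij})|>\epsilon'$.

Color each triple $i<j<l$ by the five numbers

$$u_i(z_{jl}),\quad u_i(z_{ij}),\quad u_j(z_{il}),\quad u_j(z_{ij}),\quad u_l(z_{ij}),$$

rounded down to multiples of $\zeta$. By Ramsey's theorem, we may pass to an infinite subsequence in which every triple has the same color $(c_1,\dots,c_5)$. After reindexing, $u_l(z_{ij})$ is within $\zeta$ of $c_1,c_2,c_3,c_4,c_5$ when $l<i$, $l=i$, $i<l<j$, $l=j$, $l>j$, respectively.

Since $|c_2-c_4|>\epsilon'-2\zeta$, one of $|c_2-c_3|$ and $|c_4-c_3|$ exceeds $\epsilon'/2-\zeta$. Fix $k$, and for $i\in\{2,4,\dots,2k\}$ define

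$$\psi_i(u)=\begin{cases}u(z_{i,2k+1})-u(z_{i-1,2k+1})&\text{in the first case},\\u(z_{1,i})-u(z_{1,i+1})&\text{in the second case}.\end{cases}$$

Then $|\psi_i(u_i)|>\epsilon'/2-3\zeta$, while $|\psi_i(u_l)|\le2\zeta$ for every other even $l\le2k$. Each $\psi_i$ has norm at most $2$. So the distance from $u_i$ to the hull of the others exceeds $(\epsilon'/2-5\zeta)/2=\epsilon/16$. Thus $K(\epsilon/16)\ge k$ for every $k$. ∎

### Proof of Lemma 9

For each $y\in F$, fix $u_y\in\mathcal U$ with $u_y(\mu_i)=y_i$ for all $i$. By the pigeonhole principle, there are $\tau\in[-1,1]$ and $F'\subseteq F$, with $|F'|\ge|F|/q$, such that

$$\frac1q\le\frac1k\sum_iy_i^2-\tau\le\frac2q\qquad(y\in F').$$

*The game.* The leader's actions are the pairs $(i,t)$ with $1\le i\le k$ and $t\in\{0,1/q,\dots,1\}$. The follower's actions are $b_*,b_1,\dots,b_k$. Before normalization, the follower's payoff against $(i,t)$ is

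$$2t\,u(\mu_i)-t^2\ \text{ for }b_*,\qquad\tau+2-2k\,\mathbf 1[i=j]\ \text{ for }b_j.$$

Add $2k$ and divide by $2k+3$. Each payoff then has the form $c\,u(\mu_i)+c'$ with $c,c'\ge0$ and $c+c'\le1$. It is realized by a mixture of $\mu_i$, $z_1$ and $z_0$. The leader receives $\alpha=1/(10kq)$ when $b_*$ is played, and $0$ otherwise.

For a mixed strategy $\mathbf x$, write

$$\bar x_i=\sum_tx_{i,t},\qquad\gamma(\mathbf x)=\max_j(1-k\bar x_j)\in[0,1],\qquad E_y(\mathbf x)=\sum_{i,t}x_{i,t}(y_i-t)^2.$$

Each $\bar x_i$ is at least $(1-\gamma(\mathbf x))/k$, and the excesses sum to $\gamma(\mathbf x)$. For $y\in F'$, the unnormalized advantage of $b_*$ over the best $b_j$ is therefore

$$A_y(\mathbf x)=\sum_i\bar x_iy_i^2-E_y(\mathbf x)-\tau-2\gamma(\mathbf x)\le\frac2q-\gamma(\mathbf x)-E_y(\mathbf x).$$

*Disjointness.* Let $X_y=\{\mathbf x:A_y(\mathbf x)\ge0\}$. On $X_y$ we have $E_y\le2/q$ and $\gamma\le2/q\le1/10$. If $\mathbf x\in X_y\cap X_{y'}$ for distinct $y,y'\in F'$, then

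$$\frac{18}q\le\frac{9\epsilon^2}{10k}\le\sum_i\bar x_i(y_i-y_i')^2\le2E_y(\mathbf x)+2E_{y'}(\mathbf x)\le\frac8q.$$

This is impossible, so the sets $X_y$ are disjoint.

*Stability.* Let $\mathbf x$ be uniform on the pairs $(i,t_i)$, where $t_i$ is a grid point nearest to $y_i$. Then $A_y(\mathbf x)\ge1/q-1/(4q^2)\ge1/(2q)$. Since $2k+3\le5k$, the normalized margin of $b_*$ is at least $\alpha$. Thus $V^{\epsilon'}_{u_y}=V^0_{u_y}=\alpha$ for $\epsilon'\le\alpha$. For larger $\epsilon'$, the loss is at most $\alpha<\epsilon'$. The pair is therefore $1$-stable.

*Regret.* Let ties among $b_1,\dots,b_k$ be broken by index. Outside $X_y$, follower $u_y$ plays the first $b_j$ that minimizes $\bar x_j$. This response does not depend on $y$, and it causes regret $\alpha$. If $|F'|\ge2$, Lemma 6 with $\beta=\alpha$ gives the stated bound. If $|F'|=1$, the stated bound is nonpositive. ∎
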